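\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bt}{\widetilde{\beta}}

\title{Root-$n$ Inference for Robust Regression with Proportionally Many Covariates: A Characterization of the Losses That Allow It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies confidence intervals for one coefficient of a robust linear regression with $d$ covariates and $n$ observations. The errors may be skewed, heavy-tailed and dependent on the covariates. We assume a sub-Gaussian design of unknown law, a bounded coefficient vector and one-point strong convexity of the population risk, with constants that leave room for nearly normal errors. The loss may be nonconvex; its score is odd, bounded, Lipschitz and nonnegative on the positive axis. We prove that honest intervals of length $O(n^{-1/2})$ exist for $d$ up to a small constant multiple of $n$ if and only if the score is the convolution of a bounded function with a Gaussian density. Welsch's loss qualifies, and the Huber and Tukey losses do not. For the pseudo-Huber and Cauchy losses the critical dimension has order $n/\log n$. The positive results come from a theorem on general estimating equations. Under the same convexity condition and analytic-type bounds on second moments of derivatives, a $U$-statistic version of the score recursion has root-$n$ accuracy for $d\le cn$ and the classical influence function for $d=o(n)$. In regression it can be computed in polynomial time.
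\end{abstract}

\section{Introduction}

Confidence intervals for a single coefficient of a high-dimensional regression can be built by debiasing the Lasso \citep{zz,vdg,jm} or by decorrelating the score \citep{nl}. The recursive online-score estimation (ROSE) method of \citet{shi} takes a different route. It screens the variables and then solves a score equation in the selected model.

Outliers and heavy tails call for a loss with a bounded derivative, and such losses are often nonconvex. Their stationary points were studied by \citet{loh} and \citet{mei}. \citet{zx} combined this landscape theory with ROSE to obtain asymptotically normal robust estimators. Their theorem assumes that the errors are symmetric and that the number $\kappa_n$ of selected variables satisfies $\kappa_n^3=O(n)$.

The riboflavin data that motivate their work show why both restrictions matter. They report that the residuals are significantly skewed. There are $n=71$ observations, so $n^{1/3}$ is about $4$, whereas the customary screening size $\lfloor n/\log n\rfloor$ of \citet{fl} is $16$. This raises two questions. How many covariates can a robust confidence interval tolerate when the errors are skewed? How does the answer depend on the loss?

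Two lines of work bear on these questions. The first treats $d$ proportional to $n$, for convex losses and errors independent of the covariates \citep{ek,lei,bsz}. Without independence, Huber's estimator can acquire an additional bias in this regime \citep{zvz}. The second line allows general estimating equations but needs a smaller dimension. \citet{lin} show that the usual $Z$-estimator requires roughly $d\ll n^{1/2}$, and that the jackknife extends the range to roughly $d\ll n^{2/3}$. Higher-order corrections, related to those of \citet{robins}, reach $d\le n^a$ with $a<1$ for sufficiently smooth functionals of a mean \citep{kz,kl}. The closest result we know is that of \citet{ck}. They debias smooth functionals of a Banach-valued mean, and obtain asymptotic normality for a least squares projection coefficient when $d\log^2(en)=o(n)$.

In this paper we consider the model
\begin{equation}\label{model}
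Y=X^T\beta_0+\varepsilon,\qquad \E\{\psi(\varepsilon)\mid X\}=0,\qquad X\in\R^d,
\end{equation}
where the score $\psi=\ell'$ is the derivative of the loss. The target is one coordinate, say $\theta=\beta_{0,1}$. The errors need not be symmetric, have moments or a density, or be independent of $X$. In a sparse problem, $d$ is the size of the screened model.

Our results concern sub-Gaussian designs, bounded $\beta_0$, and a population risk that is one-point strongly convex. The lower bounds also require the model to contain nearly normal errors. For the scores of Assumption 1 below, we prove the following.

\begin{enumerate}
\item Root-$n$ intervals exist for $d\le cn$, for some $c>0$, exactly when $\psi$ is a Gaussian smoothing of a bounded function. For every other score, no polynomial rate is attainable when $d$ is proportional to $n$.
\item More generally, for each $\gamma\ge0$, root-$n$ intervals exist for $d\le cn/\log^\gamma n$, for some $c>0$, exactly when $\|\psi^{(q)}\|_\infty\le B^{q+1}(q!)^{(1+\gamma)/2}$ for some $B$ and all $q$. For such scores, the Wald interval around our estimator has asymptotically exact coverage when $d=o(n/\log^\gamma n)$ and the asymptotic variance is bounded away from zero.
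\item The construction applies to general estimating equations whose derivatives satisfy corresponding second-moment bounds. For a least squares projection coefficient with bounded fourth moments and a nondegenerate design, it gives the classical asymptotic linear expansion whenever $d=o(n)$.
\end{enumerate}

We expand the fixed point of the score recursion in a power series, truncate the series at order $\log n$, and estimate the resulting polynomial without bias. Unbiased estimation of a truncated expansion is the device used by \citet{kl} and \citet{ck}. The new step is the variance bound. An operator-norm bound on the $k$th Hoeffding component loses a factor $k!$, which rules out $d\asymp n$. We remove this factor by using the isometry of \citet{bargmann} to write the variance in terms of a complex Gaussian perturbation of the score equation. The perturbed equation can be handled by Cauchy's inequality, and only second moments of the data enter.

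For the lower bound, uncertainty about the nuisance coefficients blurs each residual and hides the high frequencies of the error density. This resembles the lower bounds of deconvolution \citep{fan} and the role of entire functions in measurement-error corrections \citep{stef}. We make it rigorous with a collision argument in the style of the leftover hash lemma \citep{ill}.

Section 2 gives the procedure and its guarantees. Section 3 characterizes the losses, Section 4 treats screened models and other examples, and Section 5 concludes. The proofs are in the appendix.

\section{Methodology}

We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the operator norm of a matrix. The ball of radius $r$ in $\R^d$ is $\mathrm B(r)$, the projection onto it is $\pi_r$, and $e_1$ is the first basis vector. The standard normal density is $\phi$. For a symmetric $k$-linear map $A$ we abbreviate $A[w,\dots,w]$ to $A[w^k]$. We put $(N)_j=N(N-1)\cdots(N-j+1)$, and $\sum^{\ne}$ denotes a sum over distinct indices. Positive constants $c,C,n_0$ may change between occurrences. They depend only on the score and the fixed constants in the assumptions, and never on $n$ or $d$.

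\subsection{Estimation and inference}

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Let $h(Z,b)\in\R^d$ be an estimating function whose mean $M(b)=\E h(Z,b)$ vanishes at $\beta_0$. In model \eqref{model},
\begin{equation}\label{score}
Z=(X,Y),\qquad h(Z,b)=X\psi(Y-X^Tb).
\end{equation}
Given an initial estimator $\bt$, the error $\beta_0-\bt$ is a fixed point of the score recursion $\delta\mapsto\delta+\eta M(\bt+\delta)$. Iterating the empirical version of this map uses each observation many times, which creates bias. We expand the recursion and keep the terms in which no observation occurs twice.

For a polynomial map $T:\C^d\to\C^d$, the equation $\delta=tT(\delta)$ has a unique formal power series solution
\begin{equation}\label{series}
\delta=\sum_{j\ge1}t^j\Phi_j(T).
\end{equation}
Its first coefficients are
\[
\Phi_1(T)=T(0),\quad \Phi_2(T)=\nabla T(0)T(0),\quad
\Phi_3(T)=\nabla T(0)\Phi_2(T)+\tfrac12\nabla^2T(0)[T(0)^2].
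\]
Each $\Phi_j$ is a homogeneous polynomial of degree $j$ in the coefficients of $T$, and is real when they are real. We write $\Phi_j[T_1,\dots,T_j]$ for its symmetric multilinear form. The procedure has five steps.

\medskip
\textbf{Step 1.} Split the sample into halves of size $N$. We take $n=2N$, discarding one observation if necessary. Fix $r,\mu,\eta>0$ and an integer $m$.

\textbf{Step 2.} On the first half, start from $b_1=0$ and run the online recursion
\[
b_{t+1}=\pi_r\{b_t+(\mu t)^{-1}h(Z_t,b_t)\},\qquad t=1,\dots,N.
\]
Set $\bt=b_{N+1}$.

\textbf{Step 3.} For each $i$ in the second half, form the polynomial map
\[
T_i(\delta)=\delta+\eta\sum_{q=0}^m\frac1{q!}\nabla^qh(Z_i,\bt)[\delta^q].
\]

\textbf{Step 4.} With all indices in the second half, compute
\begin{equation}\label{est}
\widehat\theta^{(1)}=\bt_1+\sum_{j=1}^m\frac1{(N)_j}\sum^{\ne}_{i_1,\dots,i_j}e_1^T\Phi_j[T_{i_1},\dots,T_{i_j}].
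\end{equation}
Exchange the halves to obtain $\widehat\theta^{(2)}$, and let $\widehat\theta=(\widehat\theta^{(1)}+\widehat\theta^{(2)})/2$.

\textbf{Step 5.} In model \eqref{model}, let $\widehat H$ and $\widehat V$ be the second-half averages of $X_iX_i^T\psi'(Y_i-X_i^T\bt)$ and $X_iX_i^T\psi(Y_i-X_i^T\bt)^2$. Put $\widehat\sigma^2=e_1^T\widehat H^{-1}\widehat V\widehat H^{-1}e_1$, or $\widehat\sigma=1$ if this is zero or undefined. The Wald interval is
\[
\widehat\theta\pm z_{\alpha/2}\,\widehat\sigma/\sqrt n .
\]

\subsection{Initial estimator}

The conditions for robust regression are as follows.

\medskip
\textbf{Assumption 1.}

(a) The score $\psi$ is odd, bounded, Lipschitz, nonnegative on $[0,\infty)$ and not identically zero.

(b) $\E\exp\{(u^TX)^2/K^2\}\le2$ for every unit vector $u$.

(c) Model \eqref{model} holds, and $\|\beta_0\|\le r/2$.

(d) $(\beta_0-b)^TM(b)\ge\mu\|b-\beta_0\|^2$ for every $b\in\mathrm B(r)$.

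\medskip
Condition (d) is one-point strong convexity of the population risk. It is the type of landscape property that \citet{mei} derive for nonconvex losses under symmetric noise. It does not require symmetry, as Appendix \ref{app:lower} shows. It makes $\beta_0$ the only zero of $M$ in $\mathrm B(r)$. We denote by $\mathcal P_d$ the set of laws of $(X,Y)$ satisfying (b)--(d) for fixed $K,r,\mu$.

For $\gamma\ge0$, define the Gevrey class
\[
\mathcal G_\gamma=\bigl\{\psi\in C^\infty(\R):\ \|\psi^{(q)}\|_\infty\le B^{q+1}(q!)^{(1+\gamma)/2}\text{ for some $B$ and all }q\ge0\bigr\}.
\]
For a general estimating function we use the following conditions.

\medskip
\textbf{Assumption 2.}

(a) $M(\beta_0)=0$, $\|\beta_0\|\le r/2$, and Assumption 1(d) holds.

(b) The map $h(Z,\cdot)$ is infinitely differentiable. For some $K_1\ge1$ and $\gamma\ge0$,
\[
\bigl\|u_0^T\nabla^qh(Z,b)[u_1,\dots,u_q]\bigr\|_{L^2}\le K_1^{q+1}(q!)^{1+\gamma/2}
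\]
for all $q\ge0$, all $b\in\mathrm B(r)$ and all real unit vectors $u_0,\dots,u_q$.

\medskip
Condition (b) involves only second moments of scalar variables, with no supremum inside the expectation. From now on we set
\begin{equation}\label{tuning}
\eta=\frac{\mu}{K_1^4},\qquad m=\Bigl\lceil\frac{24\log n}{\eta\mu}\Bigr\rceil,\qquad \Delta_n=\frac{d\log^\gamma n}{n}.
\end{equation}

\begin{proposition}\label{prop:pilot}
(a) Under Assumption 2, $\E\|\bt-\beta_0\|^2\le Cd/n$.

(b) If Assumption 1 holds and $\psi\in\mathcal G_\gamma$, then \eqref{score} satisfies Assumption 2, with $K_1$ depending only on $\psi$, $\gamma$ and $K$. In this case we also have
\[
\Pr\bigl(\|\bt-\beta_0\|^2>Cd/n+n^{-1/4}\bigr)\le Cn^{-1/2}.
\]
\end{proposition}

The error bounds follow from the standard analysis of stochastic gradient descent \citep{rss}.

\subsection{Computational guarantee}

Direct evaluation of \eqref{est} involves $n^{O(\log n)}$ terms. We avoid this with color coding \citep{ayz}, which \citet{hs} used to evaluate other statistics of logarithmic degree. Let $\mathbb A$ be the algebra of real polynomials in commuting symbols $s_1,\dots,s_m$, subject to $s_l^2=0$. It has dimension $2^m$.

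\medskip
\noindent\textbf{Algorithm 1.} Repeat the following independently $\lceil n^3e^m\rceil$ times and average the outputs.
\begin{enumerate}
\item Give each observation $i$ of the second half an independent uniform color $c(i)\in\{1,\dots,m\}$.
\item Start from $\delta=0\in\mathbb A^d$, and apply $\delta\leftarrow\sum_is_{c(i)}T_i(\delta)$ a total of $m$ times.
\item Let $y_j$ be the sum of the coefficients of degree $j$ in the first coordinate of $\delta$. Output $\bt_1+\sum_{j=1}^m m^jy_j/\{(m)_j(N)_j\}$.
\end{enumerate}

\begin{proposition}\label{prop:comp}
For the regression score \eqref{score} with $d\le n$, Algorithm 1 uses at most $n^C$ arithmetic operations and evaluations of derivatives of $\psi$. Theorems \ref{thm:general} and \ref{thm:ci} below remain true when its output replaces \eqref{est}.
\end{proposition}

The exponent depends on $\mu$ and $K_1$ and is large. The proposition establishes polynomial-time computability; we make no claim about practical speed.

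\subsection{Asymptotic analysis}

Let $H=-\E\nabla h(Z,\beta_0)$, and put
\[
\mathrm{IF}(Z)=e_1^TH^{-1}h(Z,\beta_0),\qquad \sigma^2=\E\,\mathrm{IF}(Z)^2.
\]
These are the influence function and the sandwich variance of the usual estimator in fixed dimension.

\begin{theorem}\label{thm:general}
Under Assumption 2, we have $\sigma\le K_1/\mu$, and there are constants $c,C,n_0$, depending only on $(K_1,\mu,r,\gamma)$, with the following property. If $n\ge n_0$ and $\Delta_n\le c$, then for every $t>0$,
\begin{equation}\label{main}
\Pr\Bigl\{\sqrt n\,\Bigl|\widehat\theta-\theta-\frac1n\sum_{i=1}^n\mathrm{IF}(Z_i)\Bigr|>t\Bigr\}\le\frac{C\Delta_n}{t^2}+C\Delta_n .
\end{equation}
\end{theorem}

When $\gamma=0$, Theorem \ref{thm:general} gives root-$n$ accuracy with any prescribed probability once $d/n$ is below a constant. It gives the classical linear expansion as soon as $d/n\to0$. The last term in \eqref{main} accounts for failure of the initial estimator, and is smaller in robust regression.

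\begin{theorem}\label{thm:ci}
Let Assumption 1 hold with $\psi\in\mathcal G_\gamma$. There are constants $c,C,n_0$ such that the following hold for $n\ge n_0$ and $d\le cn/\log^\gamma n$.

(a) For every $t>0$,
\[
\Pr\bigl(\sqrt n\,|\widehat\theta-\theta|>t\bigr)\le Ct^{-2}+Cn^{-1/2}.
\]

(b) If $\sigma\ge\sigma_0>0$, then, with $C$ depending also on $\sigma_0$,
\[
\sup_x\Bigl|\Pr\bigl\{\sqrt n(\widehat\theta-\theta)/\widehat\sigma\le x\bigr\}-\Pr\{N(0,1)\le x\}\Bigr|\le C\Delta_n^{1/3}.
\]
\end{theorem}

By part (a), the interval $\widehat\theta\pm C'(\alpha n)^{-1/2}$ has coverage at least $1-\alpha$ throughout $\mathcal P_d$ for large $n$, where $C'$ depends on the constants of the model. By part (b), the Wald interval has asymptotically exact coverage whenever $\Delta_n\to0$ and $\sigma$ stays away from zero.

\section{Characterization of the losses}

We now show that the condition $\psi\in\mathcal G_\gamma$ is necessary. Fix $\alpha\in(0,1/2)$. An interval is \emph{honest} if it covers $\theta$ with probability at least $1-\alpha$ under every law in $\mathcal P_d$. Define
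\[
L(n,d)=\inf_{I\text{ honest}}\ \sup_{P\in\mathcal P_d}\E_P|I|,
\]
with no restriction on computation. Constants in this section may also depend on $\alpha$.

A lower bound requires that $\mathcal P_d$ not be too small. For a density $f$, write $\psi_f(z)=\int\psi(e+z)f(e)\,de$. Under Assumption 1(a),
\[
\psi_\phi(z)=\int_0^\infty\psi(t)\{\phi(t-z)-\phi(t+z)\}\,dt,
\]
so $\psi_\phi(z)/z$ extends to a positive continuous function on $\R$. We assume that
\begin{equation}\label{rich}
K\ge2,\qquad 0<\mu\le\mu_0:=\frac13\min_{|z|\le6r}\frac{\psi_\phi(z)}{z}.
\end{equation}

\begin{theorem}\label{thm:iff}
Let $\psi$ satisfy Assumption 1(a), let \eqref{rich} hold, and let $\gamma\ge0$. The following are equivalent.

(a) $\psi\in\mathcal G_\gamma$.

(b) For some $c\in(0,1]$, $\ \max_{d\le cn/\log^\gamma n}L(n,d)=O(n^{-1/2})$.

(c) For some $c\in(0,1]$ and $a>0$, $\ L(n,\lfloor cn/\log^\gamma n\rfloor)=O(n^{-a})$.

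\noindent For $\gamma=0$, they are also equivalent to the following.

(d) $\psi$ is the convolution of a bounded measurable function with a centered Gaussian density.
\end{theorem}

For a large family of standard losses, the same argument gives the order of the critical dimension.

\begin{corollary}\label{cor:strip}
Let Assumption 1(a) and \eqref{rich} hold. Suppose that $\psi$ has a bounded holomorphic extension to a strip around $\R$, but no entire extension. Then $L(n,d)=O(n^{-1/2})$ uniformly over $d\le cn/\log n$, for some $c>0$. If $d_n\le n$ and $d_n\log n/n\to\infty$, then
\[
\limsup_{n\to\infty}n^aL(n,d_n)=\infty\quad\text{for every }a>0.
\]
\end{corollary}

Table \ref{tab} lists the consequences. Welsch's score is a multiple of $\phi'$, so it is a Gaussian smoothing of the derivative of a narrower Gaussian density. The pseudo-Huber, Cauchy and log-cosh scores are bounded in a strip and have complex singularities. The Huber and Tukey scores are not infinitely differentiable.

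\begin{table}[h]
\centering
\caption{Order of the largest dimension $d\le n$ that allows honest root-$n$ intervals}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Loss & Score & Dimension\\
\midrule
Welsch & $te^{-t^2/2}$ & $n$\\
Gaussian-smoothed absolute, Huber or Tukey & $\psi*\phi$ & $n$\\
Pseudo-Huber & $t/\sqrt{1+t^2}$ & $n/\log n$\\
Cauchy & $t/(1+t^2)$ & $n/\log n$\\
Log-cosh & $\tanh t$ & $n/\log n$\\
Huber, Tukey & piecewise polynomial & below every $n/\log^\gamma n$\\
\bottomrule
\end{tabular}
\end{table}

Convexity plays no part in the classification: each of the three groups contains both convex and nonconvex losses. Under skewed errors, different losses in general define different targets, so smoothing a loss can change the parameter being estimated.

\section{Examples}

\subsection{Screened sparse models}

Suppose that Assumption 1 holds in an arbitrary dimension $p$, with $\psi\in\mathcal G_\gamma$. Let a set $\widehat{\mathcal M}\ni1$ of at most $\kappa_n$ variables be selected from independent data, such as an initial portion of the sample. Suppose that it contains the support of $\beta_0$ with probability at least $1-\alpha_n$.

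On this event, the law of $(X_{\widehat{\mathcal M}},Y)$ satisfies Assumption 1 with the same constants. Indeed, (b) and (d) are inherited by restriction, and (c) by iterated expectation. Theorem \ref{thm:ci} therefore applies with $d$ replaced by $\kappa_n$ and with $\alpha_n$ added to each bound. In part (b), $\sigma$ refers to the selected model.

Thus, under sure screening and a nondegenerate variance, the Wald interval is asymptotically valid when $\kappa_n=o(n)$ for Welsch's loss, and when $\kappa_n=o(n/\log n)$ for the pseudo-Huber loss. The theorem of \citet{zx} requires $\kappa_n^3=O(n)$ and symmetric errors.

\subsection{Other estimating equations}

Theorem \ref{thm:general} uses only the unconditional equation $M(\beta_0)=0$, so it covers misspecified models.

For the least squares projection, take $h=X(Y-X^Tb)$. Suppose that $\E XX^T\succeq\mu I$, and that $Y$ and all $u^TX$ with $\|u\|=1$ have uniformly bounded fourth moments. Then $\beta_0$ is bounded and Assumption 2 holds with $\gamma=0$. The estimator is asymptotically linear when $d=o(n)$, and asymptotically normal if, in addition, $\sigma$ stays away from zero and $\mathrm{IF}$ satisfies Lindeberg's condition. This removes the factor $\log^2(en)$ from the dimension condition of \citet{ck}.

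For possibly misspecified logistic regression, take $h=X\{Y-(1+e^{-X^Tb})^{-1}\}$ with $Y\in\{0,1\}$. With a sub-Gaussian, uniformly nondegenerate design and bounded $\beta_0$, Assumption 2 holds with $\gamma=1$. The linear expansion is then valid for $d=o(n/\log n)$.

\section{Conclusion}

Under Assumption 1 and \eqref{rich}, the growth of the derivatives of the score decides whether root-$n$ inference is possible with nearly as many covariates as observations. Proportionally many covariates can be tolerated exactly when the score is a Gaussian smoothing. Several questions remain open. We have not determined the largest admissible ratio $d/n$. When $d/n$ tends to a positive limit, we obtain honest intervals of order $n^{-1/2}$ and a bound on the coverage error of the Wald interval, but no limiting distribution. A faster implementation would also be needed for numerical work.

\appendix
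\section{Proofs}

\subsection{Proof of Proposition \ref{prop:pilot}}

Put $D_t=\|b_t-\beta_0\|^2$, $h_t=h(Z_t,b_t)$ and $\zeta_t=(b_t-\beta_0)^T\{h_t-M(b_t)\}$. The $\zeta_t$ are martingale differences with $\E\zeta_t^2\le C$, and $\E\|h_t\|^2\le K_1^2d$. Projection does not increase the distance to $\beta_0$, so Assumption 1(d) gives
\[
D_{t+1}\le\Bigl(1-\frac2t\Bigr)D_t+\frac{2\zeta_t}{\mu t}+\frac{\|h_t\|^2}{\mu^2t^2}.
\]
Multiply by $t(t-1)$ and sum over $2\le t\le N$:
\begin{equation}\label{sgd}
N(N-1)D_{N+1}\le\frac2\mu\sum_t(t-1)\zeta_t+\frac1{\mu^2}\sum_t\|h_t\|^2 .
\end{equation}
Taking expectations proves (a).

For (b), note that
\[
u_0^T\nabla^qh(Z,b)[u_1,\dots,u_q]=(-1)^q\psi^{(q)}(Y-X^Tb)\prod_{l=0}^qX^Tu_l .
\]
By H\"older's inequality and Assumption 1(b), the product of the $X^Tu_l$ has $L^2$ norm at most $(CK\sqrt{q+1})^{q+1}\le(C'K)^{q+1}\sqrt{q!}$. This gives Assumption 2(b), and 2(a) is immediate. In \eqref{sgd}, the first sum has variance at most $CN^3$. Also $\|h_t\|^2\le C\|X_t\|^2$, and $\|X_t\|^2$ has mean at most $Cd$ and variance at most $Cd^2$. Chebyshev's inequality, applied to the first sum and to $\sum_t\|X_t\|^2$, gives the tail bound. \qed

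\subsection{Two lemmas}

Let $\HH$ be the finite-dimensional space of polynomial maps $\C^d\to\C^d$ of degree at most $m$, with norm $\|T\|_\HH=\sup_{\|z\|\le1}\|T(z)\|$. We identify a map with its vector of coefficients. The dual norm of a complex linear functional is $\|\cdot\|_*$, and $D$ denotes differentiation on $\HH$. The first lemma is a power series form of the fixed point theorem of \citet{eh}.

\begin{lemma}\label{lem:fp}
For $T\in\HH$ and $j\ge1$, we have $\|\Phi_j(T)\|\le\|T\|_\HH^j$. If $\|T\|_\HH<1$, then $\Phi(T)=\sum_{j\ge1}\Phi_j(T)$ is the unique fixed point of $T$ in the closed unit ball.
\end{lemma}

\begin{proof}
Assume $T\ne0$. Take any constant $z_0$ in the closed unit ball and put $z_{l+1}(t)=tT(z_l(t))$. By induction, $z_l$ is a polynomial in $t$ that agrees with \eqref{series} modulo $t^l$, and $\|z_l(t)\|\le1$ for $|t|\le1/\|T\|_\HH$. By Cauchy's inequality, the $j$th coefficient of every $z_l$ has norm at most $\|T\|_\HH^j$. This proves the first claim.

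If $\|T\|_\HH<1$, it follows that $\|z_l(1)-\Phi(T)\|\le2\sum_{j\ge l}\|T\|_\HH^j\to0$. The iterates of $T$ thus converge to $\Phi(T)$ from every starting point in the ball, which proves the second claim.
\end{proof}

The second lemma is the variance bound.

\begin{lemma}\label{lem:u}
Let $W_1,\dots,W_N$ be i.i.d.\ elements of $\HH$ with real coefficients, mean $\overline W$ and covariance matrix $\Gamma$. Put $\xi_i=W_i-\overline W$. Let $G=(G'+\mathrm iG'')/\sqrt2$, where $G',G''$ are independent $N(0,\Gamma)$ vectors, independent of the $W_i$. Suppose that, for every linear functional $\mathcal L$ and every $k\ge1$,
\begin{equation}\label{weakstrong}
\|\mathcal L(\xi_1)\|_{L^2}\le v\|\mathcal L\|_*,\qquad \E\|G\|_\HH^{2k}\le v^{2k}(d+k)^k .
\end{equation}
Let $Q(w)=\sum_{j=0}^mQ_j[w^j]$ be a complex polynomial on $\HH$, with $m\le N/2$. Suppose that $|Q(w)|\le B$ whenever $\|w-\overline W\|_\HH\le2\lambda$. Then
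\[
\widehat Q:=\sum_{j=0}^m\frac1{(N)_j}\sum^{\ne}_{i_1,\dots,i_j}Q_j[W_{i_1},\dots,W_{i_j}]=Q(\overline W)+\sum_{k=1}^mR_k,
\]
where the $R_k$ are centered and orthogonal, $R_1=N^{-1}\sum_iDQ(\overline W)[\xi_i]$, and
\[
\E|R_k|^2\le B^2\Bigl(\frac{2v^2}{\lambda^2N}\Bigr)^k(d+k)^{k-1}.
\]
\end{lemma}

\begin{proof}
Write $Q(\overline W+w)=\sum_kA_k[w^k]$, where $A_k=\sum_{j\ge k}\binom jkQ_j[\,\cdot\,,\overline W^{\,j-k}]$ is symmetric and $k$-linear. Substituting $W_i=\overline W+\xi_i$ in $\widehat Q$ gives the decomposition of \citet{hoeff}, with
\[
R_k=\binom Nk^{-1}\sum_{i_1<\dots<i_k}A_k[\xi_{i_1},\dots,\xi_{i_k}].
\]
Terms with different index sets are orthogonal. Hence $\E|R_k|^2=\binom Nk^{-1}\E|A_k[\xi_1,\dots,\xi_k]|^2$.

The coordinates of $G$ satisfy $\E G_aG_b=0$ and $\E G_a\overline{G_b}=\Gamma_{ab}$. Wick's formula therefore reads
\[
\E\,G_{a_1}\cdots G_{a_l}\overline{G_{b_1}}\cdots\overline{G_{b_l}}=\sum_{\text{permutations }\tau}\ \prod_{i=1}^l\Gamma_{a_ib_{\tau(i)}}.
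\]
For a symmetric $l$-linear form $A$, all permutations contribute equally, so $\E|A[G^l]|^2=l!\,\E|A[\xi_1,\dots,\xi_l]|^2$. Apply this with $l=k-1$, conditionally on the remaining argument of $A_k$. We obtain the identity
\begin{equation}\label{identity}
\E|R_k|^2=\frac{k}{(N)_k}\,\E\bigl|A_k[\xi_1,G^{k-1}]\bigr|^2 .
\end{equation}

Take $w,w'\in\HH$ of norm one. The coefficient of $st^{k-1}$ in $Q(\overline W+sw'+tw)$ is $kA_k[w',w^{k-1}]$. By Cauchy's inequality on $|s|=|t|=\lambda$, its modulus is at most $B\lambda^{-k}$. So, given $G$, the functional $A_k[\,\cdot\,,G^{k-1}]$ has dual norm at most $k^{-1}B\lambda^{-k}\|G\|_\HH^{k-1}$. By \eqref{weakstrong} and \eqref{identity},
\[
\E|R_k|^2\le\frac{B^2\lambda^{-2k}v^2}{k\,(N)_k}\,\E\|G\|_\HH^{2k-2}
\le\frac{B^2\lambda^{-2k}v^{2k}(d+k)^{k-1}}{(N)_k}.
\]
Finally, $(N)_k\ge(N/2)^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

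All Taylor expansions of $h$ below are along real segments in $\mathrm B(r)$. Their integral remainders are bounded in $L^2$ by Minkowski's inequality and Assumption 2(b). In particular, $\|M(b)+H(b-\beta_0)\|\le C\|b-\beta_0\|^2$. With Assumption 1(d), this gives $u^THu\ge\mu\|u\|^2$ for real $u$. Hence $\|H^{-1}\|\le1/\mu$ and $\sigma\le K_1/\mu$.

Since $\|H\|\le K_1^2$, the choice of $\eta$ gives $\|I-\eta H\|^2\le1-\eta\mu$. Put $\lambda=\eta\mu/12\le1/12$. Then
\begin{equation}\label{basic}
\|I-\eta H\|\le1-6\lambda,\qquad (1-2\lambda)^m\le n^{-4},\qquad 2^{-m}\le n^{-16}.
\end{equation}

Let $\rho=c_0m^{-\gamma/2}$, where the constant $c_0\in(0,1)$ is chosen in Step 1. We condition on the first half of the sample and work on the event
\begin{equation}\label{good}
\|\bt-\beta_0\|\le c_0\rho .
\end{equation}
Define $W_i(z)=T_i(\rho z)/\rho$, with mean $\overline W$, and put $F_m=\sum_{j=1}^me_1^T\Phi_j$. The rescaling is linear in $T$ and divides each $\Phi_j$ by $\rho$. In the notation of Lemma \ref{lem:u},
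\[
\widehat\theta^{(1)}=\bt_1+\rho\widehat F_m .
\]

\emph{Step 1: the mean map.} Split complex unit vectors $u,z$ into real and imaginary parts. Assumption 2(b) gives
\begin{equation}\label{aq}
\frac{\rho^q}{q!}\bigl\|u^*\nabla^qh(Z,\bt)[z^q]\bigr\|_{L^2}\le a_q:=(\sqrt2K_1)^{q+1}(q!)^{\gamma/2}\rho^q .
\end{equation}
For small $c_0$ we have $a_{q+1}\le a_q/2$ for all $q\le m$. Thus $a_q\le C2^{-q}$ for $q\le m+1$, and $\sum_{q=2}^ma_q\le C\rho^2$. On \eqref{good}, both $\|M(\bt)\|$ and $\|\E\nabla h(Z,\bt)+H\|$ are at most $Cc_0\rho$. These constants $C$ do not depend on $c_0$. Bounding the constant, linear and higher-order parts of $\overline W$ separately, we can therefore fix $c_0$ so that
\[
\|\overline W\|_\HH\le\|I-\eta H\|+Cc_0\le1-5\lambda .
\]

\emph{Step 2: condition \eqref{weakstrong} holds with $v=C/\rho$.} By \eqref{aq}, $\|u^*\xi_1(z)\|_{L^2}\le(\eta/\rho)\sum_{q\le m}a_q\le C/\rho$ for $\|u\|,\|z\|\le1$. By the definition of $\|\cdot\|_\HH$, the dual unit ball is the closed convex hull of the functionals $w\mapsto u^*w(z)$. Since $\mathcal L\mapsto\|\mathcal L(\xi_1)\|_{L^2}$ is a seminorm, the first inequality in \eqref{weakstrong} follows.

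Let $G_{(q)}$ be the homogeneous part of degree $q$ of the Gaussian polynomial $G$. For $q\ge1$, it is bounded by $e\|G_{(q)}\|_\HH$ on the ball of radius $1+1/q$. By Cauchy's inequality, its Lipschitz constant on the unit ball is at most $eq\|G_{(q)}\|_\HH$. Take a $1/\{2e(q+1)\}$-net of the unit ball for $z$, and a $1/2$-net for $u$. For every $q\ge0$,
\[
\|G_{(q)}\|_\HH\le4\max_{u,z}|u^*G_{(q)}(z)|.
\]
This is a maximum of at most $\{C(q+1)\}^{4d}$ complex Gaussian variables, each with standard deviation at most $\eta a_q/\rho$. A union bound and Minkowski's inequality give
\[
\bigl(\E\|G\|_\HH^{2k}\bigr)^{1/(2k)}\le\frac C\rho\sum_{q=0}^m2^{-q}\sqrt{d\log(q+2)+k}\le\frac C\rho\sqrt{d+k}.
\]

\emph{Step 3: the higher-order components.} By Lemma \ref{lem:fp}, $|F_m(w)|\le1/(2\lambda)$ when $\|w\|_\HH\le1-2\lambda$. So Lemma \ref{lem:u} applies to $Q=F_m$. When $\Delta_n\le c$ with $c$ small, and $n$ is large, we have $2v^2(d+m)/(\lambda^2N)\le1/2$. Consequently,
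\begin{equation}\label{higher}
\sum_{k=2}^m\E|R_k|^2\le\frac{Cv^4}{N^2}\sum_{k\ge2}(d+k)2^{-(k-2)}\le\frac{Cd}{\rho^4n^2}.
\end{equation}

\emph{Step 4: the bias and the linear component.} Let $z_\star=(\beta_0-\bt)/\rho$, which lies in the unit ball. Taylor's formula gives
\begin{equation}\label{taylor}
W_i(z_\star)-z_\star=\frac\eta\rho\{h(Z_i,\beta_0)+\mathcal E_i\},\qquad
\sup_{\|u\|=1}\|u^T\mathcal E_i\|_{L^2}\le a_{m+1}.
\end{equation}
Applied to $\nabla h$, it also gives $\|\nabla\overline W(z_\star)-(I-\eta H)\|\le\eta(m+1)a_{m+1}/\rho$. By \eqref{basic},
\[
\|\overline W(z_\star)-z_\star\|+\|\nabla\overline W(z_\star)-(I-\eta H)\|\le Cn^{-4}.
\]
Let $W_\star$ be $\overline W$ minus the constant $\overline W(z_\star)-z_\star$. For large $n$ we have $\|W_\star\|_\HH\le1-4\lambda$, and Lemma \ref{lem:fp} gives $\Phi(W_\star)=z_\star$.

The function $F=e_1^T\Phi$ is holomorphic and bounded by one on the open unit ball of $\HH$. Differentiating the equation $\Phi(w)=w(\Phi(w))$ at $W_\star$ gives
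\[
DF(W_\star)[w]=e_1^T\{I-\nabla\overline W(z_\star)\}^{-1}w(z_\star).
\]
On the ball of radius $1-2\lambda$ we have $|F_m-F|\le(1-2\lambda)^m/(2\lambda)\le Cn^{-4}$. On the ball of radius $1-4\lambda$, Cauchy's inequality then bounds $D(F_m-F)$ by $Cn^{-4}$, and the first two derivatives of $F$ by $C$. Put $\mathcal L_0(w)=e_1^T(\eta H)^{-1}w(z_\star)$. It follows that
\begin{equation}\label{bias}
|F_m(\overline W)-e_1^Tz_\star|+\|DF_m(\overline W)-\mathcal L_0\|_*\le Cn^{-4}.
\end{equation}
By \eqref{taylor}, $\rho\mathcal L_0(\xi_i)=\mathrm{IF}(Z_i)+e_1^TH^{-1}(\mathcal E_i-\E\mathcal E_i)$. Together with \eqref{weakstrong} and \eqref{bias}, this shows that $\rho R_1$ is within $Cn^{-4}$ in $L^2$ of the second-half average of $\mathrm{IF}(Z_i)$.

\emph{Step 5: conclusion.} Note that $\bt_1+\rho e_1^Tz_\star=\theta$. By \eqref{higher} and Step 4, on the event \eqref{good},
\begin{equation}\label{mse}
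\E\Bigl[\Bigl\{\widehat\theta^{(1)}-\theta-\frac1N\sum_{i>N}\mathrm{IF}(Z_i)\Bigr\}^2\Bigm|\bt\Bigr]
\le\frac{Cd}{\rho^2n^2}\le\frac{C\Delta_n}{n}.
\end{equation}
By Proposition \ref{prop:pilot}(a), the event \eqref{good} fails with probability at most $Cd/(n\rho^2)\le C\Delta_n$. Markov's inequality and a union bound over the two halves give \eqref{main}. \qed

\subsection{Proof of Theorem \ref{thm:ci}}

For small $c$ and large $n$, we have $Cd/n+n^{-1/4}\le c_0^2\rho^2$. By Proposition \ref{prop:pilot}(b), the event \eqref{good} then fails with probability at most $Cn^{-1/2}$. Part (a) follows from \eqref{mse}, the bound $\sigma\le C$ and Chebyshev's inequality.

For (b), put $V=\E XX^T\psi(\varepsilon)^2$, so that $\sigma^2=e_1^TH^{-1}VH^{-1}e_1$. Given $\bt$, the quadratic forms of $\widehat H$ and $\widehat V$ at a unit vector are averages of independent variables with bounded sub-exponential norms. Bernstein's inequality on a $1/4$-net shows that each matrix differs from its conditional mean by at most $Cd/n$ in mean squared operator norm. The conditional means are within $C\|\bt-\beta_0\|$ of $H$ and $V$, because $\psi'$ and $\psi^2$ are Lipschitz. Hence
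\[
\E\|\widehat H-H\|^2+\E\|\widehat V-V\|^2\le Cd/n\le C\Delta_n .
\]
Let $t=\Delta_n^{1/3}$. We may assume that $t$ is small, since otherwise the claim is trivial. Outside an event of probability $C\Delta_n/t^2=Ct$, we have $|\widehat\sigma/\sigma-1|\le Ct$, and the scaled remainder in \eqref{main} is at most $t$. The variable $\mathrm{IF}(Z)$ has a bounded third moment, so the Berry--Esseen error for its standardized sum is at most $Cn^{-1/2}\le Ct$. Changing the location and scale of a standard normal law by $O(t)$ changes its distribution function by $O(t)$, uniformly. This proves (b). \qed

\subsection{Proof of Proposition \ref{prop:comp}}

Multiplication in $\mathbb A$ costs $O(3^m)$ operations. In regression,
\[
T_i(\delta)=\delta+\eta X_i\sum_{q=0}^m\frac{\psi^{(q)}(Y_i-X_i^T\bt)}{q!}(-X_i^T\delta)^q,
\]
which Horner's rule evaluates in $O(d2^m+m3^m)$ operations. Since $m=O(\log n)$, the total cost is polynomial in $n$.

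Started from zero, the $m$th iterate agrees with the formal solution through degree $m$ in the symbols, and all higher degrees vanish in $\mathbb A$. Its part of degree $j$ is therefore
\[
\sum_{i_1,\dots,i_j}s_{c(i_1)}\cdots s_{c(i_j)}\,\Phi_j[T_{i_1},\dots,T_{i_j}].
\]
Only tuples with distinct colors survive. A given set of $j$ indices has distinct colors with probability $p_j=(m)_j/m^j\ge e^{-m}$. Thus the mean of each output, given the data, is \eqref{est}.

Now work on \eqref{good}, conditionally on $\bt$. For a set $S=\{i_1,\dots,i_j\}$, put $k_S=e_1^T\Phi_j[W_{i_1},\dots,W_{i_j}]$. By symmetry and independence, $\E k_Sk_{S'}$ is the second moment of the conditional mean of $k_S$ given the observations in $S\cap S'$. In particular it is nonnegative. Hence
\[
\E\Bigl[\binom Nj^{-1}\sum_Sk_S\frac{1\{S\text{ has distinct colors}\}}{p_j}\Bigr]^2
\le\frac1{p_j}\E\Bigl[\binom Nj^{-1}\sum_Sk_S\Bigr]^2\le Ce^m .
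\]
The last step is Lemma \ref{lem:u} with $Q=e_1^T\Phi_j$ and $B=1$. One output thus differs from \eqref{est} by at most $Cm^2e^m$ in mean square. The average differs by at most $Cm^2/n^3\le C/n^2$. So \eqref{mse} still holds, and both theorems follow as before. \qed

\subsection{A lower bound for every score}\label{app:lower}

Fix a real even Schwartz function $\vartheta$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi(x)=2\vartheta(2x)-\vartheta(x)$ and $\chi_\Omega(x)=\Omega\chi(\Omega x)$. The Fourier transform of $\chi_\Omega$ is supported in $\{\Omega\le|\omega|\le4\Omega\}$.

\begin{lemma}\label{lem:lower}
Under Assumption 1(a) and \eqref{rich}, there are constants $c,C_*,n_0$ such that
\[
L(n,d)\ge\frac c\Omega\sqrt{\frac dn}\;\|\psi*\chi_\Omega\|_\infty
\]
whenever $n\ge n_0$, $\ 1+8\log n\le d\le n$ and $\Omega\ge C_*\sqrt{n\log n/d}$.
\end{lemma}

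\begin{proof}
Take $X=(S,U)$, where $S$ is a uniform random sign and $U\sim N(0,I_{d-1})$ is independent of $S$. This design satisfies Assumption 1(b) with $K=2$. We take $C_*\ge1$, so that $\Omega\ge1$.

\emph{Step 1: nearly normal errors belong to the model.} Let $L_\psi$ be the Lipschitz constant of $\psi$, and put $\nu=\mu_0/(4L_\psi)\le1/12$. If a density $f$ satisfies $\|f-\phi\|_1\le4\nu$, then $\psi_f-\psi_\phi$ is $\mu_0$-Lipschitz. Suppose that every conditional density $f$ of $\varepsilon$ given $X$ satisfies this inequality and has $\psi_f(0)=0$.

For $b\in\mathrm B(r)$ and $\|\beta_0\|\le r/2$, put $A=X^T(\beta_0-b)$ and $s=\|\beta_0-b\|\le2r$. Then $\E A^2=s^2$ and $\E A^4\le3s^4$, so $\E A^21\{|A|\le3s\}\ge2s^2/3$. By the definition of $\mu_0$,
\[
(\beta_0-b)^TM(b)\ge\E A\psi_\phi(A)-\mu_0s^2\ge2\mu_0s^2-\mu_0s^2 .
\]
Hence Assumption 1(d) holds.

\emph{Step 2: two error densities.} Choose $x_0$ with $|\psi*\chi_\Omega(x_0)|\ge\|\psi*\chi_\Omega\|_\infty/2$. Let $f_{\rm C}$ be the standard Cauchy density, and define
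\begin{align*}
f_0(e)&=(1-\nu)\phi(e)+\tfrac\nu2\{f_{\rm C}(e-x_0)+f_{\rm C}(e+x_0)\},\\
g(e)&=c_1\sqrt{d/n}\;\chi\{\Omega(x_0-e)\},\qquad f_1=f_0+g .
\end{align*}
No constant below depends on $x_0$ or $\Omega$. We have $\int g=0$. For a small constant $c_1$, also $|g|\le f_0/2$ and $\|g\|_1\le\nu$. So $f_1$ is a density, and both $f_0$ and $f_1$ are within $3\nu$ of $\phi$ in $L^1$. By symmetry $\psi_{f_0}(0)=0$, while
\[
\psi_{f_1}(0)=\frac{c_1}\Omega\sqrt{\frac dn}\;\psi*\chi_\Omega(x_0)=O(c_1).
\]
Since $\psi_\phi'(0)\ge3\mu_0$, the function $\psi_{f_1}$ has slope between $\mu_0$ and $L_\psi$ on a fixed neighborhood of zero. For small $c_1$ there is therefore a number $\theta_1$ with
\begin{equation}\label{sep}
\psi_{f_1}(-\theta_1)=0,\qquad |\psi_{f_1}(0)|/L_\psi\le|\theta_1|\le\min(\nu,r/4).
\end{equation}

Put $\theta_0=0$ and $\tau=\min(1/2,r/4)\sqrt{d/n}$. For $l\in\{0,1\}$ and $\zeta\in\R^{d-1}$ with $\|\zeta\|\le\tau$, let
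\[
Y=U^T\zeta+Se,\qquad e\sim f_l\ \text{ independent of }(S,U).
\]
This is model \eqref{model} with $\beta_0=(\theta_l,\zeta)$ and $\varepsilon=S(e-\theta_l)$. The conditional error densities are within $3\nu+|\theta_l|\le4\nu$ of $\phi$ in $L^1$. By Step 1, the law belongs to $\mathcal P_d$.

Draw $\zeta$ uniformly from the ball of radius $\tau$. Let $\mathbb Q_t$ be the marginal law of the sample when the first $t$ errors $e_i$ have density $f_1$ and the others have density $f_0$. We claim that
\begin{equation}\label{tv}
\mathrm{TV}(\mathbb Q_{t-1},\mathbb Q_t)\le Cn^{-3},\qquad t=1,\dots,n.
\end{equation}
Multiplying $(U_i,Y_i)$ by $S_i$ leaves the signs independent of everything else. To prove \eqref{tv}, we may thus assume that $Y_i=U_i^T\zeta+e_i$.

\emph{Step 3: the other observations do not locate $\zeta$.} Fix $t$, and let $\mathcal D$ consist of all observations except the $t$th. The pair $(\zeta,\mathcal D)$ has the same law in the two experiments. Let $\zeta'$ be drawn from the posterior of $\zeta$ given $\mathcal D$, conditionally independently of $\zeta$.

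Shifting the normal and Cauchy densities by $z$ gives $\chi^2$-divergences $e^{z^2}-1$ and $z^2/2$. By joint convexity of the divergence, and since $1/f_0(y)\le C\{1+(y-x_0)^2\}$,
\[
\int\frac{\{f_l(y-z)-f_0(y)\}^2}{f_0(y)}\,dy\le2(e^{z^2}-1)+C\frac dn(1+z^2),\qquad l=0,1.
\]
For $z=U^T\zeta$ with $\|\zeta\|\le\tau$, the right side has mean at most $Cd/n$.

Consider a reference law under which the responses in $\mathcal D$ are i.i.d.\ with density $f_0$, independently of the covariates and of $\zeta$. Let $\zeta'$ be generated from $\mathcal D$ by the same kernel as before. The likelihood ratio of $(\zeta,\mathcal D,\zeta')$ with respect to this law has second moment at most $(1+Cd/n)^n\le e^{C_1(d-1)}$. Under the reference law, $\zeta$ is uniform and independent of $\zeta'$. By the Cauchy--Schwarz inequality, with $c_2=e^{-C_1-2}$,
\begin{equation}\label{collision}
\Pr(\|\zeta-\zeta'\|\le c_2\tau)\le\bigl\{e^{C_1(d-1)}c_2^{\,d-1}\bigr\}^{1/2}=e^{-(d-1)}\le n^{-8}.
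\end{equation}

\emph{Step 4: the perturbation is hidden.} Given $(\mathcal D,U_t)$, the densities of $Y_t$ in the two experiments differ by
\[
\overline g(y)=\E\{g(y-U_t^T\zeta)\mid\mathcal D,U_t\}.
\]
The vector $U_t$ is standard normal and independent of $(\zeta,\mathcal D,\zeta')$, and $\widehat g$ vanishes on $(-\Omega,\Omega)$. Plancherel's identity and \eqref{collision} give
\[
\E\int\overline g^{\,2}=\frac1{2\pi}\int|\widehat g(\omega)|^2\,\E e^{-\omega^2\|\zeta-\zeta'\|^2/2}\,d\omega
\le C\bigl(n^{-8}+e^{-\Omega^2c_2^2\tau^2/2}\bigr)\le Cn^{-8},
\]
provided $C_*$ is large. Also $\E\int(y-x_0)^2|\overline g(y)|\,dy\le C$. Splitting the integral at $|y-x_0|=n^2$, we obtain
\[
\E\int|\overline g|\le\sqrt{2n^2}\cdot Cn^{-4}+Cn^{-4}\le Cn^{-3}.
\]
This proves \eqref{tv}, and so $\mathrm{TV}(\mathbb Q_0,\mathbb Q_n)\le Cn^{-2}$.

Under $\mathbb Q_0$, an honest interval therefore contains both $0$ and $\theta_1$ with probability at least $1-2\alpha-Cn^{-2}$. Its expected length is at least $c|\theta_1|$, and \eqref{sep} completes the proof.
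\end{proof}

\subsection{Proofs of Theorem \ref{thm:iff} and Corollary \ref{cor:strip}}

Theorem \ref{thm:ci}(a) shows that (a) implies (b). Clearly (b) implies (c).

Assume (c), and put $\kappa=(1+\gamma)/2$. For $d=\lfloor cn/\log^\gamma n\rfloor$ and large $n$, Lemma \ref{lem:lower} applies whenever $\Omega\ge C_2\log^\kappa n$, for a constant $C_2$. Given a large $\Omega$, take $n=\lfloor\exp\{(\Omega/C_2)^{1/\kappa}\}\rfloor$. Then, for some $C,c_3>0$,
\begin{equation}\label{decay}
\|\psi*\chi_\Omega\|_\infty\le C\Omega(\log n)^{\gamma/2}n^{-a}\le C\exp(-c_3\Omega^{1/\kappa}).
\end{equation}
After enlarging $C$, the final bound holds for all $\Omega\ge1$. Since $\psi$ is bounded and Lipschitz, the telescoping series
\begin{equation}\label{lp}
\psi=\psi*\vartheta+\sum_{l\ge0}\psi*\chi_{2^l}
\end{equation}
converges uniformly. Bernstein's inequality for band-limited functions states that a bounded function $f$ with spectrum in $[-A,A]$ satisfies $\|f^{(q)}\|_\infty\le A^q\|f\|_\infty$. By \eqref{decay}, we may therefore differentiate \eqref{lp} term by term, and
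\[
\|\psi^{(q)}\|_\infty\le C2^q+C4^q\sum_{l\ge0}2^{lq}\exp(-c_32^{l/\kappa})\le B^{q+1}(q!)^\kappa .
\]
The last step uses $x^{\kappa q}\le(q!)^\kappa e^{\kappa x}$ at $x=c_32^{l/\kappa}/(2\kappa)$. Thus (c) implies (a).

Now let $\gamma=0$, and let $\xi,\xi'$ be independent standard normal variables. If $\psi(x)=\E u(x+s\xi)$ with $u$ bounded and $s>0$, then
\[
\|\psi^{(q)}\|_\infty\le\|u\|_\infty s^{-q}\,\E|\mathrm{He}_q(\xi)|\le\|u\|_\infty s^{-q}\sqrt{q!},
\]
where $\mathrm{He}_q$ is the Hermite polynomial. So (d) implies (a). Conversely, if $\psi\in\mathcal G_0$, its Taylor series defines an entire extension with
\[
|\psi(x+\mathrm iy)|\le B\sum_{q\ge0}\frac{(B|y|)^q}{\sqrt{q!}}\le\sqrt2\,Be^{B^2y^2}.
\]
For $s=1/(2B)$, the function $u(x)=\E\psi(x+\mathrm is\xi')$ is real and bounded. The law of $\xi+\mathrm i\xi'$ is rotation invariant, so the mean value property gives $\E u(x+s\xi)=\psi(x)$. This is (d), and Theorem \ref{thm:iff} is proved.

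For the corollary, Cauchy's inequality in the strip gives $\psi\in\mathcal G_1$, which yields the first claim. Suppose next that $d_n\log n/n\to\infty$ and $L(n,d_n)=O(n^{-a})$ for some $a>0$. Then $\sqrt{n\log n/d_n}=o(\log n)$. For any fixed $A>0$ and all large $\Omega$, Lemma \ref{lem:lower} therefore applies with $n=\lceil e^{A\Omega}\rceil$, and gives
\[
\|\psi*\chi_\Omega\|_\infty\le e^{-aA\Omega/2}.
\]
By Bernstein's inequality, $\psi*\vartheta$ is entire, and $\psi*\chi_\Omega$ has an entire extension bounded by $e^{4\Omega|\operatorname{Im}z|}\|\psi*\chi_\Omega\|_\infty$. Since $A$ is arbitrary, \eqref{lp} converges uniformly on every horizontal strip. Then $\psi$ has an entire extension, which is a contradiction. \qed

\end{document}
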